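\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\NE}{NE}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\inte}{int}

\title{A representation theorem for single leader multi-follower games with direct preference maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The followers in a single leader multi-follower game may be described by numerical criteria, or by preference maps that need be neither complete nor transitive. We determine when the second description is really more general. Let the leader have $k\ge1$ variables, let the followers have $n_1\ge\dots\ge n_N$ variables, and put $m=n_2+\dots+n_N$. We prove that almost every smooth abstract economy has exactly the same response map and equilibrium indices as a game with strongly convex criteria if and only if either $m\ge k+2$, or $m=k+1\in\{2,4,8\}$ and $n_1>n_2$. No player and no variable is added. The exceptional dimensions come from Adams' theorem on the Hopf invariant. For followers with one variable each, the condition reads $N\ge k+3$.
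\end{abstract}

\section{Introduction}

In a \emph{single leader multi-follower game} (SLMFG), one player commits to an action and several others answer with an equilibrium of the resulting game. The followers enter the leader's problem only through their response map. Existence theorems are given in~\cite{AS} for followers with scalar criteria and in~\cite{DKC} for vector criteria. Chummongkhon, Kumam and Chaipunya~\cite{CKC} dropped criteria altogether and let the followers solve an abstract economy in the sense of Shafer and Sonnenschein~\cite{SS}. We ask when this wider model produces response maps that numerical criteria cannot.

The problem is as follows. The leader has an action set $X\subset\R^k$ with $k\ge1$. Each follower $\nu\in\{1,\dots,N\}$, where $N\ge2$, has an action set $Y_\nu\subset\R^{n_\nu}$. All these sets are compact and convex with nonempty interior. We write $Y=\prod_\nu Y_\nu$ and $y=(y_\nu,y_{-\nu})$, and we arrange that
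\[
n_1\ge\dots\ge n_N\ge1,\qquad n:=n_1+\dots+n_N,\qquad m:=n-n_1 .
\]
Follower $\nu$ has a constraint map $K_\nu:X\times Y_{-\nu}\multimap Y_\nu$ and a preference map $P_\nu:X\times Y\multimap Y_\nu$. The \emph{response map} of this abstract economy is
\[
\NE(x):=\{y\in Y\mid \forall\nu:\ y_\nu\in K_\nu(x,y_{-\nu}),\ \ K_\nu(x,y_{-\nu})\cap P_\nu(x,y)=\emptyset\},
\]
and a leader with objective $F$ solves
\begin{equation}\label{eq:slmfg}
\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad x\in X,\quad y\in\NE(x).
\end{equation}
The main particular case is a \emph{convex generalized Nash equilibrium problem} (convex GNEP), in which
\[
P_\nu(x,y)=\{z\in Y_\nu\mid\theta_\nu(x,z,y_{-\nu})<\theta_\nu(x,y)\}
\]
for a continuous criterion $\theta_\nu$ that is convex in $y_\nu$. We speak of a \emph{quadratic game} if $K_\nu\equiv Y_\nu$ and $\theta_\nu=|y_\nu-g_\nu(x,y_{-\nu})|^2$ with $g_\nu$ continuous.

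The difficulty in passing from preferences to criteria is that a best reply cannot depend on the player's own action. It disappears if variables may be added, since another player can then copy that action. This device is used in~\cite{GW,GLP}. With additional players, Levy~\cite{L16,L23} and Vigeral and Viossat~\cite{VV} obtain semi-algebraic sets, and Levy also fixed point correspondences, as projections of equilibria of finite games. Without convexity, Cotrina and Fierro~\cite{CF} realize closed sets as equilibrium sets. We know of no earlier answer that keeps the players, their action sets and convexity. The question is a counterpart for games of the Sonnenschein--Mantel--Debreu problem~\cite{De,MC}, where utility maximization loses its content once there are enough consumers.

Our aim is to settle it for every $(k;n_1,\dots,n_N)$. Theorem~\ref{thm:main} states that almost every smooth abstract economy has the response map and the equilibrium indices of a quadratic game exactly when
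\begin{equation}\label{eq:D}\tag{D}
m\ge k+2,\qquad\text{or}\qquad m=k+1\in\{2,4,8\}\ \text{ and }\ n_1>n_2 .
\end{equation}
If \eqref{eq:D} fails, an open set of economies cannot be so represented by any convex GNEP. We remove the dependence on own actions one variable at a time. General position does this when $m\ge k+3$. When $m=k+2$, finitely many conflicts remain, and we carry them out of $X$ without spoiling the criteria already constructed. When $m=k+1$, the answer is decided by the Hopf invariant.

\section{Preliminaries}

An \emph{abstract economy} is always assumed to satisfy, for each $\nu$,
\begin{enumerate}[label=(A\arabic*)]
\item $K_\nu$ is continuous with nonempty compact convex values,
\item $P_\nu$ has open graph and convex values, and $y_\nu\notin P_\nu(x,y)$.
\end{enumerate}
We follow~\cite{SS} here, rather than the closed-valued setting of~\cite{CKC}, so that every convex GNEP is included.

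A \emph{reply map} of the economy is a continuous $f:X\times Y\to Y$ with $f_\nu(x,y)\in K_\nu(x,y_{-\nu})$ and the following property whenever $y_\nu\in K_\nu$. If $K_\nu\cap P_\nu=\emptyset$, then $f_\nu=y_\nu$. Otherwise $f_\nu-y_\nu$ is a positive multiple of $z-y_\nu$ for some $z\in K_\nu\cap P_\nu$. Thus
\[
\gr\NE=\Fix f:=\{(x,y)\mid y=f(x,y)\}.
\]
Reply maps exist. Indeed, $K_\nu\cap P_\nu$ is lower semicontinuous with convex finite-dimensional values, so it has a continuous selection $z_\nu$ on the open set where it is nonempty~\cite[Theorem~$3.1'''$]{Mi}. Take a continuous $\lambda:X\times Y\to[0,1]$ that is positive exactly on this set, and put $f_\nu=(1-\lambda)\operatorname{proj}_{K_\nu}y_\nu+\lambda z_\nu$.

The reply maps of an economy form a convex set. Hence the \emph{index} of an isolated point of $\NE(x)$, defined as its fixed point index for $f(x,\cdot)$, depends only on the economy.

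\begin{definition}
Two abstract economies on $X\times Y$ are \emph{equivalent} if they have the same response map and each isolated equilibrium has the same index in both.
\end{definition}

An equilibrium of nonzero index survives small perturbations. Matching the indices ensures that a representation keeps this stability.

Every continuous $f:X\times Y\to Y$ is a reply map of the economy $\mathcal E_f$ given by $K_\nu\equiv Y_\nu$ and $P_\nu(x,y)=\{z\mid |z-f_\nu(x,y)|<|y_\nu-f_\nu(x,y)|\}$. So every economy is equivalent to some $\mathcal E_f$. We call $f$ \emph{numerical} if no $f_\nu$ depends on $y_\nu$. In that case $\mathcal E_f$ is a quadratic game.

\begin{lemma}\label{lem:approx}
Let $f$ be a reply map of a convex GNEP and let $C$ be a compact set disjoint from $\Fix f$. There is a numerical map $g$ such that no convex combination of $f$ and $g$ has a fixed point in $C$.
\end{lemma}
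\begin{proof}
Let $g_\nu$ minimize $\theta_\nu+\eta|y_\nu|^2$ over $K_\nu$. It is continuous by Berge's theorem. A fixed point of a convex combination is feasible. By compactness, at each feasible point of $C$ some follower $\nu$ can gain at least a fixed $\delta>0$. For small $\eta$, this follower has $g_\nu\in K_\nu\cap P_\nu$, so no convex combination of $f_\nu$ and $g_\nu$ equals $y_\nu$.
\end{proof}

We use the following known facts.
\begin{enumerate}[label=(T\arabic*)]
\item If a smooth family of equations is a submersion in the parameter at every solution, then for almost every parameter the equations are regular. Their solution set is then a manifold of the expected dimension, and is empty if that dimension is negative~\cite{Hi}.
\item Let $v$ be a continuous map from an open subset of $\R^{k+j}$ to $\R^j$, and let $C$ be a compact, relatively open part of its zero set. Collapsing the complement of an isolating neighborhood gives a class $[v,C]\in\pi_{k+j}(S^j)$; see~\cite{Do}. It is invariant under homotopies that keep the zero set and, up to sign, under homeomorphisms of $\R^{k+j}$. Passing to $\mathrm{id}_\R\times v$ suspends it. If some isolating neighborhood is a ball, the class is a suspension.
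\item The Hopf construction on a map $S^k\times S^k\to S^k$ of bidegree $(a,b)$ has Hopf invariant $\pm ab$. The parity of the Hopf invariant on $\pi_{2k+1}(S^{k+1})$ depends only on the stable class, and suspensions have invariant zero~\cite{SE}. An odd invariant forces $k\in\{1,3,7\}$~\cite{Ad}.
\end{enumerate}

Suppose that $f_1$ does not depend on $y_1$, and write $u=y_{-1}$. The \emph{reduced map} is
\[
h(x,u):=f_{-1}(x,f_1(x,u),u).
\]
Replacing $y_1$ by $(1-\lambda)y_1+\lambda f_1$ inside $f_{-1}$ deforms $y-f$, with the same zeros, into $(y_1-f_1,u-h)$. A shear turns the latter into $\mathrm{id}\times(u-h)$. Hence reduction preserves indices, and the classes of $y-f$ in (T2) are, up to sign, iterated suspensions of those of $u-h$.

Finally, let $\mathcal F$ be the set of maps $X\times Y\to\inte Y$ that are smooth on a neighborhood of $X\times Y$. A property holds for \emph{almost every} member of $\mathcal F$ if, for each $f\in\mathcal F$, it holds for $f(x,y)+a+Ly$ for Lebesgue almost all small $(a,L)\in\R^n\times\R^{n\times n}$. By (T1), almost every member is \emph{generic}, meaning that over a neighborhood of $X$:
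\begin{enumerate}[label=(G\arabic*)]
\item $y-f$ is a submersion along $Z=\Fix f$, so $Z$ is a $k$-manifold;
\item for each set $H$ of followers, owning $c\ge0$ variables in total, the pairs of distinct points of $Z$ with the same $(x,y_H)$ form a manifold of dimension $k-c$, and the unit tangent vectors of $Z$ with zero $(x,y_H)$-component form a manifold of dimension $k-c-1$.
\end{enumerate}
In particular, $(x,y)\mapsto(x,y_H)$ embeds $Z$ whenever $c\ge k+1$.

\section{Representation of abstract economy problems}

In the next two subsections we identify each $\inte Y_\nu$ with $\R^{n_\nu}$ by a diffeomorphism and work on a large cube $Q=[-R,R]^n=\prod_\nu Q_\nu$. This loses nothing. A numerical map $X\times Q\to Q$ extends to a numerical map on $X\times Y$ with the same fixed points by means of retractions $Y_\nu\to Q_\nu$.

\subsection{An elimination result}

A \emph{system} is a smooth map $f:O\times Q\to\inte Q$ satisfying (G1), where $O$ is an open neighborhood of $X$. Two systems are \emph{equivalent} if they have the same fixed points and indices over some neighborhood of $X$. For a set $J$ of coordinates of $y$, let $q_J$ be the projection that deletes them. We call $J$ a \emph{block} of $f$ if $f_J$ depends only on $q_J(x,y)$.

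The next lemma enlarges a block by one coordinate. Its dimension count is the one familiar from geometric proofs of the suspension theorem, and its last step adapts the finger move of embedding theory. The new issue is that a change of $f_J$ acts on whole fibers of $q_J$, and so may create distant equilibria.

\begin{lemma}\label{lem:elim}
Let $J_0,\dots,J_r$ be disjoint blocks of a system $f$, where $J_0$ may be empty. Let $t$ be a coordinate in none of them, and put $I=J_0\cup\{t\}$ and $\mu=n-|I|$. Suppose that $q_I,q_{J_1},\dots,q_{J_r}$ embed $Z=\Fix f$, and that either
\begin{enumerate}[label=\upshape(\alph*)]
\item $\mu\ge k+3$, or
\item $\mu=k+2$, with $|J_l|<\mu$ and $n-|J_l|\ge3$ for all $l\ge1$.
\end{enumerate}
Then $f$ is equivalent to a system with blocks $I,J_1,\dots,J_r$.
\end{lemma}
\begin{proof}
Write points as $(b,t,w)$, where $w=y_{J_0}$, $b=(x,u)$ and $u\in\R^\mu$. Put $p=q_I$ and
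\[
\varphi(b,t):=f_{J_0},\qquad V(b,t):=u-f_u(b,t,\varphi(b,t)),\qquad s:=t-f_t .
\]
Let $M=\{w=\varphi,\ V=0\}$, so that $Z=M\cap\{s=0\}$. For $l\ge0$, let $L_l$ be the set where all equations of $y=f$ hold, except possibly those for $J_l$ and $t$. The coordinates of $u$ lying in no block form a set $J_*$, and we agree that $q_{J_*}$ is the identity.

Fix a compact neighborhood $X_1\subset O$ of $X$. We shrink $O$ around $X_1$ whenever needed. A \emph{conflict} is a pair $e',e''\in M$ over the same $b$, with $x\in X_1$, such that
\[
t'<t'',\qquad s(e')\ge0\ge s(e'').
\]
We write $\dim A\le d$ if $A$ is covered by countably many smooth images of manifolds of dimension at most $d$.

\medskip\noindent\textbf{Claim 1:} An arbitrarily $C^1$-small change, keeping $Z$ and the blocks, achieves the following.
\begin{enumerate}[label=(P\arabic*)]
\item $\partial_tV\ne0$ on $Z$, and no point of $M\setminus Z$ lies over $p(Z)$.
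\item At most two points of $M$ lie over any $b$. If there are two, then $\mu=k+2$ and $(b,t',t'')\mapsto(V(b,t'),V(b,t''))$ is a local diffeomorphism there.
\item In case (b), $\dim M\le k+1$ and $\dim L_l\le k+1+|J_l|$ for $l\ge0$. Also $\dim(L_l\cap p^{-1}p(M))\le k+1$ for $l\ge1$.
\end{enumerate}

For $J\in\{J_1,\dots,J_r,J_*\}$, choose a smooth vector-valued $\zeta_J$ that vanishes exactly on the submanifold $q_J(Z)$ and whose derivative there has the tangent space as kernel. Add to $f_J$ a small linear function of $(\zeta_J,t\zeta_J,t^2\zeta_J)$. By (G1), this keeps $Z$ and the indices.

If $e\notin Z$ satisfies the equations for $J$, then $\zeta_J(q_Je)\ne0$. Otherwise $q_Je=q_Jz$ for some $z\in Z$, and those equations give $e=z$. So the equations for $u$ can be varied independently at up to three such points with distinct $t$. By (T1), the points of $M\setminus Z$ over $p(Z)$, the double points and the triple points have dimensions $k+1-\mu$, $k+2-\mu$ and $k+3-2\mu$. The first two bounds in (P3) follow in the same way. A point of $L_l\setminus M$ over a point of $M$ differs from it in $t$, and such pairs have dimension at most $k+2-(\mu-|J_l|)\le k+1$.

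It remains to treat $\partial_tV$. At $z\in Z$ put $\vartheta=(0,1,\partial_t\varphi)$, which is not tangent to $Z$. Suppose that $\vartheta+\delta\in T_zZ$ for a vector $\delta$ in the coordinates of some $J_l$ with $l\ge1$. Then $Df_{J_l}\vartheta=\delta\ne0$ for every member of our family. On the remaining open part of $Z$, every $D\zeta_J(q_J\vartheta)$ is nonzero, so $\partial_tV$ varies freely in $\R^\mu$. Since $\mu>k$, (T1) proves the claim.

By (P1), the conflicts form a compact set and involve no point of $Z$. By (P2), they are finite in number, and there are none in case (a). Further $C^1$-small changes that keep $Z$ do not increase their number.

\medskip\noindent\textbf{Claim 2:} The lemma holds if there is no conflict.

We construct a smooth $\gamma(b)\in(-R,R)$ over $\inte X_1$ such that $t-\gamma$ and $s$ have the same sign on $M$, and agree on $M$ near $Z$. Over $b\notin p(Z)$, all points of $M$ with $s<0$ have smaller $t$ than those with $s>0$. By compactness, a constant $\gamma$ works near $b$. Near a point of $p(Z)$, the map $p$ embeds $M$ by (P1), and we extend $f_t|_M$ from $p(M)$. A partition of unity glues these choices.

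Replace $f_t$ by $\gamma$, and then $\varphi(b,t)$ by $\varphi(b,\gamma(b))$. Both replacements keep (G1) and are ends of homotopies with fixed point set $Z$. Now $I$ is a block.

\medskip\noindent\textbf{Claim 3:} In case (b), a conflict $(e',e'')$ can be removed without creating another.

\smallskip\noindent\emph{Step 1: two arcs.} Call the first coordinate $x_1$ of $x$ the \emph{time}, and let it be $0$ at the conflict. Write $u_{-l}$ for $u$ without the coordinates $J_l$. We may assume that, at $e''$, the function $x_1$ is a submersion on $M$ and $(x,u_{-l})$ is an immersion on $M$ for each $l\ge1$. Indeed, these are rank conditions on $Df_u(e'')$. They hold when $\partial_tf_u=(1,\dots,1)$ and the other partial derivatives vanish, because $|J_l|<\mu$. So a small local change achieves them, after which we apply Claim 1 again.

Choose small neighborhoods $N',N''$ of $e',e''$, with disjoint ranges of $t$, on which $s>0$ and $s<0$ respectively. Put $M''=M\cap N''$. We require that $p$ and each $(x,u_{-l})$ be injective on $M''$, that $(e',e'')$ be the only pair in $(M\cap N')\times M''$ over a common $b$, and that $N'\cup N''$ contain no point of another conflict.

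The \emph{$l$-segment} of a point $e$ joins $e$ to the point obtained by replacing its $J_l$-coordinates with $f_{J_l}(e)$.

Take a short arc $\alpha'':[0,\tau_0]\to M''$ from $e''$, parametrized by time. Take an arc $\alpha'$ from $e'$ in $\{w=\varphi\}$ with $p\alpha'=p\alpha''$. We make them so short that their segments lie in $N''$ and $N'$ respectively, and that all points of $M$ over the projections of these segments lie in $N'\cup N''$. By (P2), $V$ restricted to $p(M'')\times\R$ is a local diffeomorphism at $e'$. We may therefore arrange that no component of $V$ vanishes at $\alpha'(\tau_0)$. This point then lies in no $L_l$.

Continue both arcs along parallel rays with direction $d=(d_x,d_y)$, whose time component is $1$ and whose other components are small. Stop at a time $T>\tau_0$ at which $x\in O\setminus X_1$, before leaving $O\times\inte Q$. Put $\beta=p\alpha'=p\alpha''$. For almost every $d$, both arcs satisfy the following at times $\tau>\tau_0$.
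\begin{enumerate}[label=(R\arabic*)]
\item They miss $p^{-1}p(M)$ and every $L_l$, and their $0$-segments miss $L_0$.
\item For $l\ge1$, their $l$-segments miss $L_l\cap p^{-1}p(M)$.
\item For almost every $\tau$, their $l$-segments miss $L_l$.
\end{enumerate}
To see this, let $A\subset L_l$. The points whose $l$-segment meets $A$ lie in the union of a smooth image of $A\times[0,1)$ and the set $q_{J_l}^{-1}q_{J_l}(M)$. We have $k\ge1$, $n\ge4$, $n-|J_0|\ge4$ and $n-|J_l|\ge3$. So (P3) shows that the sets to be avoided in (R1) and (R2) have dimension at most $k+n-2$, and almost every ray misses them. The set in (R3) is null, and Fubini's theorem applies.

\smallskip\noindent\emph{Step 2: signs.} Let $E'$ be the compact set of points where an $l$-segment of $\alpha'$, with $l\ge1$, meets $L_l$. Define $E''$ from $\alpha''$ in the same way. Such a segment lies over $\beta$ only at its initial point. At times $\tau\le\tau_0$ it also lies over $p(M'')$ only at its initial point, since $(x,u_{-l})$ is injective on $M''$.

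The sets $p(E')$ and $p(E'')$ do not meet at time $\tau_0$. Using (R3), choose $\tau_1>\tau_0$ such that they do not meet during $[\tau_0,\tau_1]$ and $E'$ has no point at time $\tau_1$. Put
\[
A^+=\alpha'\cup(E'\cap\{x_1\le\tau_1\}),\qquad
A^-=\alpha''\cup E''\cup(E'\cap\{x_1\ge\tau_1\}).
\]
These compact sets are disjoint, with $A^+\cap M\subset N'$ and $A^-\cap M\subset N''$. Decrease $f_t$ near $A^+$ and increase it near $A^-$ so that $\pm s>0$ on $A^\pm$, without changing the sign of $s$ on $M$. We then have the following property.
\begin{quote}
$(*)$ Let two points of $M\cup A^+\cup A^-$ lie over the same $b$, with $s\ge0$ at the first and $s\le0$ at the second. If one of them is in $A^+\cup A^-$, then they are $\alpha'(\tau)$ and $\alpha''(\tau)$ for some $\tau$.
\end{quote}
Indeed, after time $\tau_0$ neither point is in $M$, by (R1) and (R2). The choice of $\tau_1$ then forces one of them, and hence both, to lie on the arcs. Up to time $\tau_0$, the second point lies in $M''$. The first is then $e'$ if it lies in $M$, and is on $\alpha'$ if it lies in $A^+$.

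\smallskip\noindent\emph{Step 3: thin changes.} Consider a continuous change of $f_u$ and $\varphi$ that keeps the blocks. Call it \emph{$\varepsilon$-thin along $\alpha'$} if it alters each $f_J$ only within $\varepsilon$ of $q_J(\alpha')$, and the altered part of the graph of each $f_{J_l}$ lies within $\varepsilon$ of the $l$-segments of $\alpha'$. Call a point of the resulting $M$ \emph{new} if some equation was altered at it.

As $\varepsilon\to0$, new points accumulate only on $\alpha'\cup E'$. Indeed, if $f_{J_*}$ is altered, the limit lies on $\alpha'$. The same holds if two blocks are altered, since they are disjoint and the time determines the point of $\alpha'$. If only $J_l$ is altered, the limit lies on an $l$-segment and in $L_l$. For $l=0$ this forces it onto $\alpha'$, by (R1).

The same applies to $\alpha''$ and $E''$. Since $s\ne0$ on $A^\pm$, sufficiently thin changes create no fixed point. They alter nothing near $Z$ or near the other conflicts, because the ends of the segments meet $M$ only in $N'\cup N''$. Changes along the two arcs do not interfere, because every $q_J$ retains $x_1$ and $t$.

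\smallskip\noindent\emph{Step 4: prolonging the upper sheet.} Put
\[
\Theta(e)=e-(x_1-\tau_0)_+\,d,\qquad \hat f=f\circ\Theta+(x_1-\tau_0)_+\,d_y .
\]
The map $\hat f$ has the same blocks as $f$, and $\alpha''$ satisfies its equations for $u$ and $w$. Using smooth cutoff functions of $q_J$, replace each $f_J$ by $\hat f_J$ near $q_J(\alpha'')$. This change is as thin as we wish and acts only after time $\tau_0$. Near $\alpha''$, the set $M$ becomes a topological $(k+1)$-manifold $\Pi\subset\Theta^{-1}(M'')$, on which $p$ and each $(x,u_{-l})$ are injective.

Other new points over $\beta$ may have appeared near $\alpha''$. They form a compact set disjoint from $\alpha''$. On the two-dimensional strip $\beta\times[-R,R]$ the map $V$ is Lipschitz, so its image in $\R^\mu$ is null. Adding a suitable small constant to $f_u$ near these points removes them.

All new points have $s<0$. Suppose that one of them lies over the same $b$ as a point $e\in M\cup A^+$ with $s(e)\ge0$. By $(*)$ and compactness, for a thin enough change $e$ is close to $\alpha'([\tau_0,T])$. This arc is disjoint from $M\cup E'$, so $e\in\alpha'$. The new point then lies over $\beta$, hence on $\alpha''$. Thus no conflict was created, and $(*)$ holds for the new $M$. We fix this change.

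\smallskip\noindent\emph{Step 5: pushing the lower sheet.} Choose a compact tube $S\subset p(\Pi)\times\R$ with coordinates $(\tau,\xi)\in[-\eta,T]\times D^{k+1}$, where $\tau$ is the time and $\{\xi=0,\ \tau\ge0\}$ is the $(b,t)$-projection of $\alpha'$. Take it so narrow that $V$ vanishes on $S$ only at $(0,0)$, which corresponds to $e'$.

First make a thin change of $\varphi$ along $\alpha'$, acting only after time $\tau_0$, so that $\alpha'\subset\{w=\varphi\}$. By (R1) this does not alter $M$. Identify $S$ with its lift to $\{w=\varphi\}$. Each $q_J$ with $J\in\{J_1,\dots,J_r,J_*\}$ is injective on it.

For small $\delta>0$, choose a continuous $\chi:D^{k+1}\to[0,1]$ supported in $|\xi|<\delta$ with $\chi(0)=1$. Choose a continuous $\omega:S\to(0,1]$ equal to $\delta$ on $\{\tau\ge-\delta,\ |\xi|\le\delta\}$ and to $1$ outside $\{\tau\ge-2\delta,\ |\xi|\le2\delta\}$. Put
\[
\widetilde V(\tau,\xi):=\omega(\tau,\xi)\,V\bigl(\tau-\chi(\xi)(\tau+\delta)_+,\ \xi\bigr).
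\]
The argument of $V$ is never $(0,0)$, so $\widetilde V$ has no zero on $S$. As $\delta\to0$, the support of $V-\widetilde V$ shrinks to $\alpha'$, and its values approach the line segment $[0,V(\tau,0)]$ uniformly. Extend each $(V-\widetilde V)_J$ from $q_J(S)$ by Tietze's theorem. Project the values onto a small neighborhood of $[0,V_J(x_1,0)]$, cut off near $q_J(\alpha')$, and add the result to $f_J$. The two changes of this step are together as thin along $\alpha'$ as we wish, and now $V=\widetilde V$ on $S$.

By $(*)$ and compactness, a conflict involving a new point would be close to some $(\alpha'(\tau),\alpha''(\tau))$. Here $\tau$ is not near $T$, because conflicts lie over $X_1$. Its upper point would lie in $\Pi$, and hence its lower point in $S$. This is impossible since $\widetilde V\ne0$. The conflict $(e',e'')$ has disappeared for the same reason.

Finally, approximate the altered maps uniformly by smooth ones, changing nothing near $Z$ or the remaining conflicts. By compactness this creates no fixed point or conflict. Claim 3 is proved.

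Applying Claims 1 and 3 finitely many times removes all conflicts, and Claim 2 concludes the proof.
\end{proof}

\subsection{Two results for borderline dimensions}

The first result uses the Hopf bundle in a way known from the study of complete intersections; compare~\cite{BK}.

\begin{lemma}\label{lem:hopf}
Let $m=k+1\in\{2,4,8\}$ and let $f$ be generic. After enlarging $Q$, the map $f$ is equivalent to a system in which the coordinates of $y_1$ form a block.
\end{lemma}
\begin{proof}
Take $O$ convex, and write $u=y_{-1}$. Deleting $y_1$ embeds $Z$ as a closed submanifold $Z_1\subset O\times\R^m$. Its normal bundle is the quotient of the trivial normal bundle of $Z$ by the $y_1$-directions. It is therefore oriented and stably trivial. Since its rank exceeds $k$, it is trivial. Choose an oriented framing.

Identify $\R^m$ with the complex numbers, the quaternions or the octonions. The Pontryagin--Thom construction gives a smooth map $\Phi:O\times\R^m\to S^m=\R^m\cup\{\infty\}$ with regular value $0$, preimage $Z_1$ and the chosen framing. Its domain is contractible, so it lifts through the Hopf bundle $S^{2m-1}\to S^m$. That is, $\Phi=\Phi_1\Phi_2^{-1}$ with $|\Phi_1|^2+|\Phi_2|^2=1$.

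The map $\Phi_1$ vanishes exactly on $Z_1$ and is a submersion there. Multiplication by a nonzero element preserves orientation. So the local degrees of $\Phi_1(x,\cdot)$ equal the indices of $f(x,\cdot)$ for regular $x$, and by continuity at all isolated equilibria. The total degree is $1$. Hence, for $|u|$ large, $\Phi_1$ is homotopic to $u$ through nonvanishing maps. We may thus assume that $\Phi_1=u$ for large $|u|$.

Let $g_1$ be a bounded smooth extension of $y_1$ from $Z_1$. After shrinking $O$, the required system is $(g_1,\,u-\Phi_1)$.
\end{proof}

The second result treats the dimensions excluded in Lemma~\ref{lem:elim}(b).

\begin{lemma}\label{lem:signal}
Let $f$ be generic and equivalent to a system in which the coordinates of $y_1$ form a block. Suppose that $N=2$ and $n_1\ge k+2$, or that $k=1$ and $(n_1,\dots,n_N)=(2,1,1)$. Then $\mathcal E_f$ is equivalent to a quadratic game.
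\end{lemma}
\begin{proof}
Let $h(x,u)$ be the reduced map of that system. It suffices to find a continuous $g_1(x,u)\in\R^{n_1}$ that equals $y_1$ on $Z$ and is injective in each $y_\nu$, $\nu\ne1$, when its other arguments are fixed. Deleting $y_\nu$ then embeds the graph of $g_1$. On this graph $h_\nu$ is therefore a continuous function of $(x,y_{-\nu})$, which extends to a map $g_\nu$. The numerical map $g$ has reduced map $h$, so it has the required fixed points and indices.

Consider the embeddings $\iota_0=(x,(u,0))$ and $\iota_1=(x,y_1)$ of $Z$ in $O\times\R^{n_1}$. For a matrix $\Lambda\in\R^{n_1\times n}$ put
\[
\iota_\tau=\bigl(x,\ (1-\tau)(u,0)+\tau y_1+\tau(1-\tau)\Lambda y\bigr),\qquad 0\le\tau\le1 .
\]
Suppose that $n_1\ge k+2$. By (G2) with $c=0$ and (T1), all $\iota_\tau$ are embeddings for almost every $\Lambda$. Their velocity field has zero $x$-component. Extending and integrating it gives compactly supported diffeomorphisms $H_x$ of $\R^{n_1}$ that carry $\iota_0$ to $\iota_1$. Take $g_1(x,u)=H_x(u,0)$.

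In the remaining case, $X$ is an interval and the fibers of $Z\to X$ are finite by (G2). For a given $x$, almost every $\Lambda$ makes all $\iota_\tau$ immersions that are injective on the fiber over $x$. So diffeomorphisms $H_x$ exist over each member of a finite cover of $X$ by intervals. In each overlap choose a regular value $c$ of $Z\to X$ such that any two points of the fiber $P\subset\R^2$ of $\iota_0(Z)$ differ in both coordinates. This is possible by (G2).

Call a map $\R^2\to\R^2$ \emph{admissible} if it is injective on each horizontal and each vertical line. Composing with a diffeomorphism of the target preserves this property.

\medskip\noindent\textbf{Claim:} Every compactly supported diffeomorphism fixing $P$ pointwise is joined to the identity by admissible maps fixing $P$ pointwise.

The diffeomorphisms with this property form a group, which contains those isotopic to the identity relative to $P$. By the Birman exact sequence~\cite{FM}, it suffices to treat the diffeomorphism that pushes $a\in P$ along a thin loop $\gamma$ following the straight segment to another point $a'\in P$, around $a'$, and back. Indeed, if $P$ is ordered along a generic direction, such loops generate the kernel at each stage.

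Let $\chi$ be a bump function equal to $1$ at $a$ and to $0$ on $P\setminus\{a\}$. Put $G_\tau(u)=u+\chi(u)(\gamma(\tau)-a)$. A nonzero linear form $\ell$ with $\ell(a)=\ell(a')$ has two nonzero coefficients. For a thin loop, $\ell\circ G_\tau$ is strictly monotone in each variable, so $G_\tau$ is admissible. If $D_\tau$ is the pushing isotopy, then $D_\tau^{-1}G_\tau$ fixes $P$ and joins the identity to $D_1^{-1}$. This proves the claim.

The two diffeomorphisms available at $c$ are thus joined by admissible maps with constant values on $P$. Insert this path over a short interval around $c$. The finitely many sheets of $Z$ move little over that interval, so composing with diffeomorphisms close to the identity restores the prescribed values. This defines $g_1$.
\end{proof}

\subsection{An obstruction result}

Let $\lambda$ be the first coordinate of $y_1$, and let $u=y_{-1}$. Take a polynomial $\psi(x,\lambda)$ that has the sign of $\lambda$ for large $|\lambda|$, and a bounded smooth $\kappa(x,\lambda)\in\R^m$. Choose a bounded smooth $\sigma$ such that $\lambda-\sigma$ is a positive multiple of $\psi$, and put $f^0=((\sigma,0,\dots,0),\kappa)$. After translations and dilations, $X$ contains the ball $|x|\le3$ and $Y$ contains as large a cube as we need. Then $f^0\in\mathcal F$ and
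\[
Z^0:=\Fix f^0=\{\psi=0,\ y_1=(\lambda,0,\dots,0),\ u=\kappa\}.
\]

\begin{lemma}\label{lem:low}
If $m\le k$, there are $f^0\in\mathcal F$ and a neighborhood $U$ of $\Fix f^0$ that contains the response graph of no convex GNEP.
\end{lemma}
\begin{proof}
Take $\psi=\lambda^3-\lambda-x_1$, and $\kappa=\lambda\cdot(x_1,\dots,x_m)$ for $|\lambda|\le2$. Fix a small $\delta>0$, and let $U$ be an open neighborhood of $Z^0$ of much smaller width. By Lemma~\ref{lem:approx}, it suffices to exclude a numerical $g$ with $\Fix g\subset U$.

Put $v=y-g$. Up to sign, its degree on small spheres linking the connected manifold $Z^0$ is constant. Over $x=(1,0,\dots,0)$ there is only one point of $Z^0$, so this degree is $\pm1$.

Let $a^\pm(x)$ be the sheets of $Z^0$ through $\lambda=\pm1$ over the ball $B=\{x\in\R^m\times\{0\}\mid|x|\le1/4\}$. Consider
\[
(x,y',y'')\mapsto\bigl(u''-u',\ v(x,y'),\ v(x,y'')\bigr)
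\]
on the set where $x\in B$, $|y'-a^-(x)|\le\delta$ and $|y''-a^+(x)|\le\delta$. Over $\partial B$, the first component is close to a positive multiple of $x$. It may therefore be deformed to $x$ without zeros on the boundary, and the map has degree $\pm1$. At a zero we have $u'=u''$, so $y_1'=g_1(x,u')=y_1''$. But these points have first coordinates of opposite signs.
\end{proof}

\begin{lemma}\label{lem:link}
Let $m=k+1$. There is a nonempty $C^1$-open set $\mathcal U\subset\mathcal F$ with the following property. If $\mathcal E_f$ is equivalent to a convex GNEP for some $f\in\mathcal U$, then $k\in\{1,3,7\}$ and $n_1>n_2$.
\end{lemma}
\begin{proof}
Write $u=(\rho,\xi)\in\R\times\R^k$, and take
\[
\psi=(|x|^2+\lambda^2-1)\,(|x|^2+(\lambda-4)^2-1)\,(\lambda-8).
\]
Let $\kappa$ equal $(\lambda,0)$, $(\lambda-3,x)$ and $(5,0)$ near the zero sets of the three factors. Deleting $y_1$ maps the components of $Z^0$ onto the disjoint manifolds
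\[
A=\{|x|^2+\rho^2=1,\ \xi=0\},\quad B=\{|x|^2+(\rho-1)^2=1,\ \xi=x\},\quad C=\{\rho=5,\ \xi=0\}.
\]
Fix a small $\delta>0$, and a neighborhood $U$ of $Z^0$ of much smaller width. Let $\mathcal U$ be a small $C^1$-neighborhood of $f^0$. Each $f\in\mathcal U$ has $\Fix f\subset U$, with five nondegenerate fixed points over $x=0$.

Suppose that $\mathcal E_f$ is equivalent to a convex GNEP. Lemma~\ref{lem:approx} gives a numerical $g$ with $\Fix g\subset U$ and index $\pm1$ around each of these five points. Let $h$ be its reduced map and put $v_1=u-h$. The zeros of $v_1$ lie very near $A\cup B\cup C$, and $v_1$ has degree $\pm1$ on small spheres linking $A$ or $B$.

The boundary of the $\delta$-tube around $A$ is $S^k\times S^k$. On the meridian, $v_1$ has degree $\pm1$. For a unit vector $e\in\R^k$, the parallel $\{|x|^2+\rho^2=1,\ \xi=\delta e\}$ bounds a flat disc that misses $A$ and $C$ and crosses $B$ once, transversally. So $v_1$ has degree $\pm1$ on the parallel too.

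Let $\eta_1\in\pi_{2k+1}(S^{k+1})$ be the class of the zeros of $v_1$ near $A$. The tube and its complement form the standard splitting of $S^{2k+1}$ into $S^k\times D^{k+1}$ and $D^{k+1}\times S^k$. Hence $\eta_1$ is, up to sign, the Hopf construction on $v_1/|v_1|:S^k\times S^k\to S^k$. By (T3), its Hopf invariant is $\pm1$, and $k\in\{1,3,7\}$.

Now suppose that $n_1=n_2$. We may then reduce $g$ by eliminating follower $2$ instead. The same fixed points give a class $\eta_2\in\pi_{2k+1}(S^{k+1})$. Up to sign, $\eta_1$ and $\eta_2$ both suspend to the class of these fixed points for $y-g$. Their Hopf invariants therefore have the same parity. However, $\lambda$ is still a coordinate after follower $2$ is eliminated. So these zeros are isolated by the convex body $\{|x|\le2,\ |\lambda|\le2\}\subset X\times Y_{-2}$. By (T2), $\eta_2$ is a suspension, and its Hopf invariant is zero. This is a contradiction.
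\end{proof}

\subsection{A representation result}

The main theorem follows by combining Lemmas~\ref{lem:elim}--\ref{lem:link}.

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}[label=\upshape(\roman*)]
\item Either $m\ge k+2$, or $m=k+1\in\{2,4,8\}$ and $n_1>n_2$.
\item Every abstract economy with a generic reply map is equivalent to a quadratic game on the same action sets.
\item For almost every $f\in\mathcal F$, the economy $\mathcal E_f$ is equivalent to a quadratic game.
\item For a $C^1$-dense set of $f\in\mathcal F$, the economy $\mathcal E_f$ is equivalent to a convex GNEP.
\end{enumerate}
\end{theorem}
\begin{proof}
The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate. Lemmas~\ref{lem:low} and~\ref{lem:link} give (iv)$\Rightarrow$(i), since in Lemma~\ref{lem:low} we have $\Fix f\subset U$ for all $f$ near $f^0$.

Assume (i) and let $f$ be generic. Since $n-n_\nu\ge k+1$, deleting any coordinates of a single follower embeds $Z$. We first make the coordinates of $y_1$ a block. If $m\ge k+2$, apply Lemma~\ref{lem:elim} $n_1$ times with $r=0$. If $m=k+1$, apply Lemma~\ref{lem:hopf}. In both cases, (i) gives $n-n_\nu\ge k+2$ for every $\nu\ge2$.

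If $N=2$, or if $k=1$ and the dimensions are $(2,1,1)$, Lemma~\ref{lem:signal} finishes the proof. Otherwise, apply Lemma~\ref{lem:elim} to the coordinates of followers $2,\dots,N$ in turn, with $J_1,\dots,J_r$ the blocks of the earlier followers.

We always have $\mu\ge k+2$, so only the conditions in (b) need checking. We have $|J_l|<\mu$ because $N\ge3$. We have $n-|J_l|\ge m\ge3$ unless $k=1$ and $m=2$. In that case the dimensions are $(n_1,1,1)$ with $n_1\ge3$, so $\mu\ge k+3$ and (a) applies. At the end, the coordinates of each follower form a block, which means that the system is numerical.
\end{proof}

For example, let the leader have one variable. Then (ii) holds for followers of dimensions $(1,1,1,1)$, $(2,1,1)$ or $(3,2)$, and fails for $(1,1,1)$ and $(2,2)$. For two followers of dimensions $(k+2,k+1)$, it holds only when $k$ is $1$, $3$ or $7$.

\section{A reduction result for SLMFG with direct preference maps}

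We now return to the leader's problem. Part (b) below requires no smoothness or genericity.

\begin{theorem}
\begin{enumerate}[label=\upshape(\alph*)]
\item Suppose that \eqref{eq:D} holds and that the followers' economy has a generic reply map. Then a single quadratic game gives \eqref{eq:slmfg} the same feasible set, value and solutions for every objective $F$. The pessimistic problems $\min_x\sup_{y\in\NE(x)}F(x,y)$ also coincide. If $F$ is lower semicontinuous, then \eqref{eq:slmfg} has a solution.
\item Suppose that \eqref{eq:D} holds. The response graph of every abstract economy is a Hausdorff limit of response graphs of quadratic games. For continuous $F$, the optimal values of the corresponding problems converge to that of \eqref{eq:slmfg}, and all accumulation points of their solutions solve \eqref{eq:slmfg}.
\item Suppose that $m\le k$. There are an abstract economy and a continuous $F$ for which \eqref{eq:slmfg} has value $0$, while its value is at most $-1$ for every convex GNEP on the same action sets.
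\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:main}. The feasible set is compact, and it is nonempty by Brouwer's theorem.

For (b), let $f$ be a reply map and let $\varepsilon>0$. By compactness, every map uniformly close enough to $f$ has its fixed points within $\varepsilon$ of $\Fix f$. Take a finite $\varepsilon$-net of $\Fix f$, and move its points slightly to distinct interior points $(x^i,y^i)$. Approximate $f$ uniformly by a member of $\mathcal F$ that equals $y^i$ near each $(x^i,y^i)$. These fixed points are nondegenerate. A small generic perturbation therefore has a fixed point set within Hausdorff distance $2\varepsilon$ of $\Fix f$. Theorem~\ref{thm:main} realizes this set by a quadratic game. The remaining assertions follow from the uniform continuity of $F$.

For (c), take $f^0$ and $U$ from Lemma~\ref{lem:low}, and choose $\varepsilon>0$ such that $U$ contains the $\varepsilon$-neighborhood of $\Fix f^0$. Use the economy $\mathcal E_{f^0}$ and the objective $F=-d(\cdot,\Fix f^0)/\varepsilon$.
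\end{proof}

The obstruction for $m\le k$ concerns the response map alone, whereas the obstruction for $m=k+1$ also uses the indices. When $m=k+1$ and \eqref{eq:D} fails, we do not decide whether a generic response map can be reproduced by a game with different indices.

\end{document}
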